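# Top-k Identification with Biased LLM Judges When the Bias Features Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM judges can share biases that the evaluator cannot name. We study fixed-confidence top-$k$ identification with such judges and costly trusted anchors. Xie et al. characterized the optimal cost when the bias features, the judge covariance and the anchor variance are known. We determine it when none of them is known and only the number of hidden features is bounded. Profiling out all nuisance parameters of the judges leaves a single singular value, which gives an explicit characteristic cost $T$. Every $\delta$-PAC procedure pays at least $T\log(1/(2.4\delta))$. Spectral Track-and-Stop is $\delta$-PAC for every $\delta$ and pays $T\log(1/\delta)+O(\log^{3/4}(1/\delta))$ on every instance without a boundary tie. We then price each missing input. Unknown noise adds at most one judge query and one human query to $T$. With hidden features, judge information must be bought with anchors, and this trade-off determines the cost within a universal factor. Judges that disagree too little save nothing.

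## 1 Introduction

A panel of LLM judges can score every candidate model many times for the price of a few human labels. Because the judges share preferences, some human labels are still needed. Xie, Shi, Shen, Ma and Jing [17] showed how to divide the budget when the features that drive the bias and the noise laws are given. In applications these inputs are fitted from the scores, and [17] leaves certification with fitted inputs open.

Take two models on opposite sides of the cutoff, and suppose the judges reward a trait that nobody has listed. If some judges reward it more than others, their disagreement shows which models have it. If all reward it equally, it looks exactly like quality. This raises the question:

*What is the minimum cost of certifying the top-$k$ when the bias features and the noise must be learned from the same queries?*

**Main results.** First, we find the exact leading cost for any mixture of known and hidden features, with known or unknown noise (Section 5). Second, we attain it with an algorithm that is correct at every confidence level (Section 6). The matching bounds of [17, Theorems 5 and 7] are the case of no hidden features and known noise. In that case we also remove their uniqueness assumption and the tracking property that their proof takes as an input. Third, we compare the new cost with theirs, within a factor of 9 at all gaps and sharply at small gaps (Section 7). When the covariance is unknown, their oracle cost is unattainable on every instance where judges help the oracle.

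**Roadmap.** Disagreement among judges reveals the hidden features; a singular value measures the evidence against a wrong ranking; the algorithm accumulates that evidence; the comparison theorems explain its price. The proofs are in Appendices A–C.

## 2 Related Work

**Best-arm and top-$k$ identification.** We use the change-of-measure bound of [11] and the Track-and-Stop scheme of [8]. Handling non-unique allocations by cumulative tracking and concavity is due to [5]. With known features the model is linear, as in [6]. Hidden features replace the linear model by a nonconvex rank constraint.

**Unknown noise and cheap proxies.** Jourdan, Degenne and Kaufmann [10] obtained the exact cost for independent Gaussian arms with unknown variances. Our logarithmic transport cost is the pooled, multivariate form of theirs. Saad, Blanchard and Verzelen [15] adapt to an unknown covariance between unbiased arms. Optimal multi-fidelity identification [13] assumes known bounds on the bias.

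**LLM-as-a-judge evaluation.** The closest work is [17]. We take from it the query model, the boundary-coverage criterion, the calibration split and a union bound over count vectors. Xu et al. [18] show that quality and covariate bias are not identified by pairwise comparisons. CARE [19] aggregates judges that share latent confounders. Ao et al. [4] attain the optimal identification cost with audited proxy scores for a specified finite family of models. We know of no earlier cost characterization with unknown bias features.

**Rank tests and experimental design.** Testing a restriction through a smallest characteristic root goes back to Anderson and Rubin [3] and Anderson [1]. Our profiling step combines that idea with low-rank approximation [7]. The variance function below is the minimum-variance frontier of portfolio theory [12], and our calibration design is E-optimal [14].

## 3 Problem Setup

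**Model and notation.** There are $N$ arms with qualities $\mu\in\mathbb R^N$, a target size $1\le k<N$, and $M$ judges. A human query $h_i$ costs $c_h>0$ and returns a draw from $\mathcal N(\mu_i,\sigma_h^2)$. A judge query $J_i$ costs $c_J>0$ and returns a Gaussian vector with covariance $\Sigma\succ0$ whose mean is row $i$ of

$$X=\mu\mathbf 1^\top+\Phi W^\top+\Psi U^\top\in\mathbb R^{N\times M}.\tag{1}$$

Queries are independent, and $\sigma_h>0$.

| Quantity | Meaning | Status |
|---|---|---|
| $\Phi\in\mathbb R^{N\times r}$ | Listed features, full column rank, $r\ge0$ | Known |
| $\Psi\in\mathbb R^{N\times\ell}$ | Hidden features | Only $\ell\ge0$ is known |
| $\mu,W,U$ | Quality and loadings | Unknown |
| $\Sigma,\sigma_h^2$ | Channel noise | Each may be known or unknown |

An instance is $\theta=(\mu,X,\Sigma,\sigma_h^2)$. The model of [17] has $\ell=0$ and known noise. The model with no oracle input has $r=0$ and unknown noise.

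A design $n\in\mathbb R_+^{2N}$ has channel totals $w_J=\sum_i n_{J_i}$ and $w_h=\sum_i n_{h_i}$, and cost $c(n)=c_Jw_J+c_hw_h$. Let $\Omega_c=\{n:c(n)=1\}$. We write $s_j(\cdot)$ for the $j$th largest singular value, which is zero beyond the rank. Set

$$F=[\Phi,\Psi],\qquad \tau=\mathbf 1^\top\Sigma^{-1}\mathbf 1,\qquad H=I_M-\mathbf 1\mathbf 1^\top/M,$$

and let $P$ be the orthogonal projector onto $\operatorname{col}(\Phi)^\perp$.

**Assumption 1.** The $k$th and $(k+1)$th largest qualities differ.

**Goal.** Let $\Theta$ contain all instances that satisfy Assumption 1 and agree with the known inputs. No parameter is assumed bounded. A procedure is $\delta$-PAC if, on every $\theta\in\Theta$, it stops almost surely and returns the top-$k$ set with probability at least $1-\delta$. We minimize the expectation of its total cost $C_\delta$.

A boundary pair $(p,q)$ has $p$ inside the top-$k$ set and $q$ outside. Put

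$$\mathrm{Alt}(\mu)=\{\mu'\in\mathbb R^N:\mu'_p\le\mu'_q\text{ for some boundary pair }(p,q)\}.$$

## 4 Identifiability: Gauge and Panel Diversity

Call an instance *diverse* if both $F$ and $[\mathbf 1,U]$ have full column rank. Since $PXH=(P\Psi)(HU)^\top$, this is equivalent to $\operatorname{rank}(PXH)=\ell$. In words, every hidden feature appears in the differences between judges.

The top-$k$ is *identifiable* from some observation laws if no quality vector compatible with them lies in $\mathrm{Alt}(\mu)$.

**Proposition 2 (Gauge dichotomy).** *Suppose all judge laws and the human laws on $\mathcal A\subseteq[N]$ are available.*

*(a) On a diverse instance, the quality vectors compatible with the judge laws form $\mu+\operatorname{col}(F)$. The top-$k$ is identifiable if and only if the rows of $F$ satisfy $F_p-F_q\in\operatorname{span}\{F_i:i\in\mathcal A\}$ for every boundary pair.*

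*(b) On any other instance, every quality vector is compatible with the judge laws. The top-$k$ is identifiable if and only if $\mathcal A=[N]$.*

Thus a diverse panel needs the same anchor locations as in [17]. It can need a much larger budget.

**Example 3 (Two similar judges).** Let $N=M=2$, $k=\ell=1$, $r=0$, $\Sigma=I_2$ and $\sigma_h=1$. Take $\mu=(\Delta,0)^\top$, $\Psi=(1,1)^\top$ and $U=(1+\epsilon,1-\epsilon)^\top$, with $\Delta,\epsilon>0$. This instance is diverse. An evaluator who knows $\Psi$ sees that the bias cancels and uses judges alone. For $\epsilon=0.1$ and $c_h=30c_J$, an evaluator who does not know $\Psi$ pays exactly 60 times as much to leading order (Appendix C.4).

## 5 Matching Cost Complexity

### 5.1 The spectral profile

For a design $n$, let $D=\operatorname{diag}(\sqrt{n_{J_i}})$ and let $\Pi$ be the orthogonal projector onto $\operatorname{col}(D\Phi)^\perp$. For a candidate quality vector $\mu'$, define

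$$Q_h(\mu')=\sum_i\frac{n_{h_i}(\mu_i'-\mu_i)^2}{\sigma_h^2},\qquad Q_J(\mu')=s_{\ell+1}(A)^2,\qquad A=\Pi D(X-\mu'\mathbf 1^\top)\Sigma^{-1/2}.\tag{2}$$

For each channel $j\in\{J,h\}$, let $f_j(0,0)=0$ and

$$f_j(w,Q)=\begin{cases}Q/2&\text{if its noise is known},\\ \frac w2\log(1+Q/w)&\text{if its noise is unknown}.\end{cases}$$

The profile and the information of the design are

$$\mathcal K(n,\mu';\theta)=f_h(w_h,Q_h(\mu'))+f_J(w_J,Q_J(\mu')),\qquad \mathcal I(n;\theta)=\inf_{\mu'\in\mathrm{Alt}(\mu)}\mathcal K(n,\mu';\theta).\tag{3}$$

These formulas also make sense for estimated tuples $\theta$ that do not satisfy (1).

**Lemma 4.** *Suppose $\operatorname{rank}(PXH)\le\ell$, as holds on $\Theta$. Let $\nu_a^\theta$ be the law of query $a$. Then $\mathcal K(n,\mu';\theta)$ is the minimum of $\sum_a n_a\mathrm{KL}(\nu_a^\theta\|\nu_a^{\theta'})$ over all $\theta'$ of the form (1) that have quality $\mu'$ and agree with the known inputs.*

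Under this condition, $\mathcal I(\cdot;\theta)$ is an infimum of linear functions with nonnegative coefficients. It is therefore concave, homogeneous, nondecreasing, superadditive and upper semicontinuous.

### 5.2 Instance-dependent rate

On a diverse instance put $\bar u=U^\top\Sigma^{-1}\mathbf 1/\tau$ and $S=U^\top\Sigma^{-1}U-\tau\bar u\bar u^\top\succ0$. For $z\in\mathbb R^\ell$, write $\|z\|_*^2=z^\top S^{-1}z$ and

$$V(z)=\frac1\tau+\|z-\bar u\|_*^2=\min\{v^\top\Sigma v:\mathbf 1^\top v=1,\ U^\top v=z\}.\tag{4}$$

This is the least variance of a judge aggregate whose hidden loading is $z$.

**Theorem 5 (Matching cost bounds without oracle inputs).** *For $\theta\in\Theta$, define*

$$T(\theta)=\Big(\max_{\omega\in\Omega_c}\mathcal I(\omega;\theta)\Big)^{-1}=\min\{c(n):\mathcal I(n;\theta)\ge1\}\in(0,\infty).$$

*Every $\delta$-PAC procedure has*

$$\mathbb E_\theta[C_\delta]\ge T(\theta)\log\frac1{2.4\delta},$$

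*and Algorithm 1 has $\mathbb E_\theta[C_\delta]/\log(1/\delta)\to T(\theta)$ as $\delta\to0$. If $\theta$ is diverse, then*

$$Q_J(\mu+x)=\inf_{y=(a,z)\in\mathbb R^r\times\mathbb R^\ell}\ \frac1{V(z)}\sum_i n_{J_i}\big(x_i-(Fy)_i\big)^2.\tag{5}$$

*Otherwise $Q_J\equiv0$, and $T(\theta)$ is the cost of using human queries alone.*

For $\ell=0$ we have $V\equiv1/\tau$, and (5) is the judge term of [17]. Hiding the features replaces the constant $\tau$ by the smaller quantity $1/V(z)$, which depends on the gauge shift used by the alternative.

## 6 Algorithm: Spectral Track-and-Stop

Let $\hat\mu$ and $\hat X$ be the human and judge sample means. An unknown noise parameter is estimated by the pooled within-arm scatter of its channel, divided by the channel total. A known one keeps its value. Call the resulting tuple $\hat\theta$.

Let $\tilde\theta$ be the same tuple with $\hat X$ replaced by

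$$\tilde X=\hat X-P\hat XH+[P\hat XH]_\ell,$$

where $[\cdot]_\ell$ is the rank-$\ell$ truncated singular value decomposition. Finally, set

$$\rho(n)=1-\frac{N+M+1}{\min(w_J,w_h)},\qquad \beta(n,\delta)=\log\frac1\delta+\frac{N(M+9)}2\log(w_J+w_h).$$

**Algorithm 1 (Spectral Track-and-Stop).** For rounds $t=1,2,\dots$:

1. Query each action $a$ until its count is $n_a(t)=M+1+\lceil t^{3/4}+\sum_{s<t}\omega_{s,a}\rceil$.
2. Compute $\hat\theta_t$ and $Z(t)=\mathcal I(n(t);\hat\theta_t)$.
3. If $\rho(n(t))Z(t)\ge\beta(n(t),\delta)$, return the top-$k$ set of $\hat\mu_t$.
4. Otherwise choose $\omega_t\in\Omega_c$ that maximizes $\mathcal I(\cdot;\tilde\theta_t)$ to within $1/t$.

**Theorem 6 (Upper bound on expected cost).** *Algorithm 1 is $\delta$-PAC for every $\delta\in(0,1)$. For every $\theta\in\Theta$ there is $B_\theta<\infty$, independent of $\delta$, such that*

$$\mathbb E_\theta[C_\delta]\le T(\theta)\log\frac1\delta+B_\theta\Big(1+\log^{3/4}\frac1\delta\Big).$$

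The algorithm needs no calibration sample and no singular-value gap. It does not need to know whether the instance is diverse.

### 6.1 Evaluating the rules

Since $\operatorname{rank}(P\tilde XH)\le\ell$, step 4 is a concave maximization by Lemma 4.

Step 2 requires no search over feature subspaces. In (2), put $e=\Sigma^{-1/2}\mathbf 1/\sqrt\tau$, $A_\perp=A(I-ee^\top)$ and $b=Ae$. Then $A_\perp$ does not depend on $\mu'$, the vector $b$ is affine in $\mu'$, and $AA^\top=A_\perp A_\perp^\top+bb^\top$. Interlacing places $Q_J$ between $s_{\ell+1}(A_\perp)^2$ and $s_\ell(A_\perp)^2$, with $s_0=\infty$. For $\xi$ strictly between these values, the secular equation [9] gives

$$Q_J(\mu')\le\xi\iff1+b^\top(A_\perp A_\perp^\top-\xi I)^{-1}b\ge0.$$

To decide whether a pair can be reversed at given levels of $Q_J$ and $Q_h$, one therefore optimizes a quadratic over an ellipsoid cut by a half-space. That problem has an exact semidefinite formulation [16].

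## 7 Allocation Structure and the Price of Missing Inputs

### 7.1 Hidden features

Call $(x,y)$ *admissible* if $\mu+x\in\mathrm{Alt}(\mu)$ and $y=(a,z)\in\mathbb R^{r+\ell}$. For $\lambda\ge0$, define

$$q_\lambda(n;x,y)=\frac12\sum_i\Big[\frac{n_{h_i}x_i^2}{\sigma_h^2}+\lambda n_{J_i}\big(x_i-(Fy)_i\big)^2\Big],$$

$$T^*(\lambda)=\min\{c(n):q_\lambda(n;x,y)\ge1\text{ for all admissible }(x,y)\}.$$

This is the convex program of [17, Theorem 5 and (13)] with features $F$ and judge information $\lambda$. Thus $T^*(\tau)$ is the oracle cost, and $T_h=T^*(0)$ is the human-only cost with known variance.

Let $T^\circ$ be $T(\theta)$ when the features $\Psi$ are hidden and both noise laws are known. On a diverse instance with $\ell\ge1$, set

$$\tau_0=\frac1{V(0)},\qquad \gamma=\max_{\pi}\ \min_{y:\,z\ne0}\frac{\sum_i\pi_i(Fy)_i^2}{\|z\|_*^2},\qquad \eta=\frac{2\sigma_h^2c_h}{\gamma},\tag{6}$$

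where $\pi$ ranges over probability vectors on the arms. Here $\tau_0\le\tau$ is the information of the best aggregate with no hidden bias, and $\gamma$ measures the weakest direction of disagreement. Also let $\lambda_c=c_J/(\sigma_h^2c_h)$, the information at which an unbiased judge is as cost-effective as a human.

**Theorem 7 (Price of hidden features).** *Let $\theta$ be diverse, with $\ell\ge1$.*

*(a) For all dimensions, gaps and prices,*

$$\tfrac19\widetilde T\le T^\circ\le9\widetilde T,\qquad \widetilde T=\inf_{0\le\lambda\le\tau_0}\max\{T^*(\lambda),\,\eta\lambda\}.$$

*(b) We have*

$$\Big|\sqrt{T^\circ}-\sqrt{T^*(\tau_0)}\Big|\le\sqrt{2/\gamma}\,\Big(\sqrt{c_J}+\sigma_h\sqrt{\tau_0c_h}\Big).$$

*The right side cannot be multiplied by any universal constant smaller than one.*

*(c) If $\gamma\le2c_J/T_h$ or $\tau_0\le\lambda_c$, then $T^\circ=T_h$.*

Part (a) says that judge information is bought at price $\eta$ per unit, up to the cap $\tau_0$. Its proof gives a design rule. Choose $\lambda$, solve the program of [17] at that level, and add a calibration design that follows the maximizer $\pi$ in (6).

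The right side of (b) does not depend on $\mu$. If the gaps are scaled to zero with the bias held fixed, then $T^\circ/T^*(\tau_0)\to1$. On hard instances the anchor-leverage formula therefore remains correct once $\tau$ is replaced by $\tau_0$.

### 7.2 Unknown noise

**Theorem 8 (Price of unknown noise).** *On every instance, $T^\circ\le T(\theta)\le T^\circ+c_J+c_h$.*

The additive term does not depend on $M$, $N$ or $\Sigma$. The proof applies to any number of channels. In the $K$-armed model of [10], it shows that unknown variances add at most $K$ to the characteristic time. A ratio of at least 2 between the two characteristic times then forces both to be at most $2K$. This is a quantitative form of the conjecture in [10, Section 2.2] that large ratios occur only on easy problems.

### 7.3 Consequence for plug-in calibration

**Corollary 9 (The oracle cost is unattainable).** *If $\Sigma$ is unknown and $T^*(\tau)<T_h$, then $T(\theta)>T^*(\tau)$. With known noise,*

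$$1\le T^\circ/T^*(\tau)\le\max\{1,\tau\sigma_h^2c_h/c_J\},$$

*and the upper bound is attained on diverse instances for which it is arbitrarily large.*

Corollary 8 of [17] states that a plug-in procedure with $o(\log(1/\delta))$ calibration queries keeps the oracle leading cost. That paper notes that correctness with estimated inputs needs further analysis. Corollary 9 shows that no such analysis can preserve the oracle cost, because a procedure with that cost cannot be $\delta$-PAC over the unknown inputs.

## 8 Discussion and Limitations

**The remaining structural input.** Some bound on the number of hidden features is necessary for any saving. If $\ell$ exceeds the true rank of the hidden bias, the instance is not diverse. Algorithm 1 then remains correct and optimal, but no procedure valid on that class gains from the judges to leading order. If $\ell$ is too small, the guarantees do not apply.

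**Scope.** The results concern Gaussian noise and exactly low-rank bias, and we report no experiments. Correctness holds at every $\delta$, while optimality concerns the leading term as $\delta\to0$. We do not claim that the exponent $3/4$ or the factor 9 is best possible, and we give no overall running-time bound.

## A Proof of the Lower Bound

Unmarked matrix norms are operator norms.

### A.1 Profiling the nuisance: Lemma 4

The two channels have separate nuisance parameters, so we treat them separately. A channel with zero total contributes zero.

Since $\Pi D=\Pi DP$ and $\mathbf 1^\top H=0$,

$$\Pi D(X-\mu'\mathbf 1^\top)=\Pi D\,PXH+\Pi D(X-\mu'\mathbf 1^\top)(I-H).$$

The two terms have ranks at most $\ell$ and $1$. Hence $\operatorname{rank}A\le\ell+1$.

For an alternative $X'=\mu'\mathbf 1^\top+\Phi W'^\top+\Psi'U'^\top$, put $E=D(X-X')\Sigma^{-1/2}$. The matrix $\Pi E$ differs from $A$ by a matrix of rank at most $\ell$, so

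$$\|E\|^2\ge s_{\ell+1}(A)^2=Q_J(\mu').\tag{7}$$

Equality is attained with $\operatorname{rank}E\le1$. To see this, let $O$ project onto the top $\ell$ right singular vectors of $A$, with $O=I$ if $\ell\ge M$. Choose the nuisance parameters so that

$$\Psi'U'^\top=(X-\mu'\mathbf 1^\top)\Sigma^{-1/2}O\Sigma^{1/2},\qquad D\Phi W'^\top=(I-\Pi)D(X-\mu'\mathbf 1^\top-\Psi'U'^\top).$$

Then $E=A(I-O)$, whose only possibly nonzero singular value is $s_{\ell+1}(A)$.

If $\Sigma$ is known, the weighted judge divergence is $\|E\|_F^2/2$. Its minimum is therefore $Q_J/2$.

If $\Sigma$ is unknown, write $w=w_J$ and $\Sigma_1=\Sigma^{1/2}(I+E^\top E/w)\Sigma^{1/2}$. The weighted divergence is

$$\frac w2\Big[\operatorname{tr}(\Sigma'^{-1}\Sigma_1)-M+\log\frac{\det\Sigma'}{\det\Sigma}\Big].$$

It is minimized at $\Sigma'=\Sigma_1$, where it equals $\frac w2\log\det(I+E^\top E/w)$. This is at least $\frac w2\log(1+\|E\|^2/w)$, with equality when $\operatorname{rank}E\le1$. By (7), the alternative constructed above is again optimal, and the value is $f_J(w,Q_J)$.

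The same variance calculation in dimension one gives the human term. ∎

### A.2 The closed form and the gauge

Put $\mu'=\mu+x$ and $G=\Sigma^{-1/2}[\mathbf 1,U]$. By (1),

$$A=\Pi D[-x,\Psi]\,G^\top.\tag{8}$$

Suppose the instance is not diverse. Then either $\operatorname{rank}G\le\ell$, or some $z\ne0$ has $\Psi z\in\operatorname{col}(\Phi)$ and hence $\Pi D\Psi z=0$. In both cases $\operatorname{rank}A\le\ell$, so $Q_J\equiv0$.

Suppose it is diverse. Then $\operatorname{col}(G)$ has dimension $\ell+1$, and $A$ vanishes on its orthogonal complement. Thus $Q_J$ is the minimum of $\|Av\|^2/\|v\|^2$ over nonzero $v\in\operatorname{col}(G)$. Parametrize $v=G(G^\top G)^{-1}\zeta$ with $\zeta=(\zeta_0,z)$. Block inversion of $G^\top G$, whose Schur complement is $S$, gives

$$\|v\|^2=\zeta_0^2/\tau+\|z-\zeta_0\bar u\|_*^2.\tag{9}$$

This $v$ is the least-norm solution of $G^\top v=\zeta$, which proves the equality in (4). Also,

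$$\|Av\|^2=\min_a\sum_i n_{J_i}\big(\zeta_0x_i-(\Phi a+\Psi z)_i\big)^2.$$

Vectors with $\zeta_0\ne0$ are dense, and scaling to $\zeta_0=1$ gives (5).

**Proof of Proposition 2.** Take $D=I$. The vector $\mu+x$ is compatible with the judge laws exactly when $\operatorname{rank}A\le\ell$. By (8), this holds for all $x$ in case (b), and exactly for $x\in\operatorname{col}(F)$ in case (a).

The human laws add the constraints $x_i=0$ for $i\in\mathcal A$. The compatible shifts form a linear space, so they can reverse a boundary pair unless all of them satisfy $x_p=x_q$. In case (a), this is the stated span condition. In case (b), it requires $p,q\in\mathcal A$, and every arm belongs to a boundary pair. ∎

### A.3 The cost change of measure

The function $\mathcal I(\cdot;\theta)$ is finite and upper semicontinuous on the compact set $\Omega_c$. It is positive at the uniform human design. Its maximum is therefore attained and positive, and homogeneity gives the second expression for $T(\theta)$.

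For the lower bound we may assume that $\delta<1/2.4$ and that the expected cost is finite. Let $n$ be the vector of expected query counts. By [11, Lemma 1], every $\theta'\in\Theta$ with a different top-$k$ set satisfies

$$\sum_a n_a\mathrm{KL}(\nu_a^\theta\|\nu_a^{\theta'})\ge\mathrm{kl}(\delta,1-\delta)\ge\log\frac1{2.4\delta}.$$

Lemma 4 gives the same lower bound on $\mathcal K(n,\mu';\theta)$ for all $\mu'\in\mathrm{Alt}(\mu)$ with distinct entries. These vectors are dense in $\mathrm{Alt}(\mu)$, and $\mathcal K$ is continuous in $\mu'$. Hence

$$\log\frac1{2.4\delta}\le\mathcal I(n;\theta)\le\frac{c(n)}{T(\theta)}.$$

The limit in Theorem 5 follows from this bound and Theorem 6. ∎

## B Proof of the Upper Bound

Attach an infinite independent sample sequence to each action. The sampling rule does not use $\delta$, so we may regard it as running forever.

### B.1 Finite-confidence correctness

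Fix a deterministic integer design with all $n_a\ge M+2$, and form $\hat\theta$ from the first $n_a$ samples of each action. Both channel totals are at least $N(M+2)>N+M+1$, so $\rho=\rho(n)\in(0,1)$. We claim that

$$\mathbb E_\theta\exp\{\rho\,\mathcal K(n,\mu;\hat\theta)\}\le w_J^{NM/2}\,w_h^{N/2}.\tag{10}$$

The matrix $\Pi D(X-\mu\mathbf 1^\top)$ has rank at most $\ell$. Weyl's inequality therefore bounds the estimated judge term by

$$\hat Q_J(\mu)\le\|D(\hat X-X)\hat\Sigma^{-1/2}\|^2.$$

The right side involves only the noise. Write $w=w_J$, and abbreviate $f_J(w,\hat Q_J(\mu))$ to $f_J$.

If $\Sigma$ is known, $2f_J$ is bounded by a $\chi^2_{NM}$ variable. Thus $\mathbb Ee^{\rho f_J}\le(1-\rho)^{-NM/2}\le w^{NM/2}$.

If $\Sigma$ is unknown, the matrices $E_1=(\hat X-X)^\top D^2(\hat X-X)$ and $E_2=w\hat\Sigma$ are independent Wishart matrices with scale $\Sigma$. Their degrees of freedom are $N$ and $w-N\ge M$. We have

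$$f_J\le\frac w2\log\big(1+\lambda_{\max}(E_2^{-1}E_1)\big)\le-\frac w2\log\Lambda,\qquad \Lambda=\frac{\det E_2}{\det(E_1+E_2)}.$$

Wilks' statistic $\Lambda$ is distributed as a product of independent $\mathrm{Beta}(a_j,b)$ variables for $j=1,\dots,M$, where $a_j=(w-N-j+1)/2$ and $b=N/2$ [2, Section 8.4].

Put $m=(w-N-M-1)/2$. Then $\rho w/2\le m$ and $a_j-m\ge1$. The moment of order $-m$ of the $j$th factor is

$$\frac{\mathrm B(a_j-m,b)}{\mathrm B(a_j,b)}\le\frac{\mathrm B(1,b)}{\mathrm B(a_j,b)}=\frac{\Gamma(a_j+b)}{\Gamma(a_j)\Gamma(b+1)}\le(a_j+b)^b\le w^{N/2}.$$

Here we used $b\ge1$ and $(\log\Gamma)'(u)\le\log u$. Since $\Lambda\le1$, it follows that $\mathbb Ee^{\rho f_J}\le\mathbb E\Lambda^{-m}\le w^{NM/2}$.

The human channel is the one-dimensional case of the same calculation. Independence of the channels gives (10).

If the algorithm returns a wrong set in round $t$, then $\mu\in\mathrm{Alt}(\hat\mu_t)$, so $Z(t)\le\mathcal K(n(t),\mu;\hat\theta_t)$. Apply Markov's inequality to (10) and sum over all deterministic count vectors. The error probability is at most

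$$\sum_n\delta\,(w_J+w_h)^{-4N}\le\delta\sum_n\prod_a n_a^{-2}\le\delta\Big(\sum_{j\ge3}j^{-2}\Big)^{2N}\le\delta.$$

### B.2 Uniform stability of the information

For a tuple $\theta'=(\mu'',X',\Sigma',\sigma_h'^2)$, let

$$d(\theta',\theta)=\|\mu''-\mu\|+\|X'-X\|+\|\Sigma'-\Sigma\|+|\sigma_h'^2-\sigma_h^2|.$$

Below, $B,B_1,B_2,\dots$ depend only on the instance and the known inputs.

**Lemma 10.** *There are $\epsilon_0>0$ and $B$ such that $d(\theta',\theta)\le\epsilon\le\epsilon_0$ implies*

$$|\mathcal I(n;\theta')-\mathcal I(n;\theta)|\le B\epsilon\,c(n)\qquad\text{for all }n\ge0.$$

*The tuple $\theta'$ need not satisfy (1).*

*Proof.* Both informations are homogeneous by (2) and (3), so take $c(n)=1$. For small $\epsilon_0$, the two tuples have the same alternative set.

Fix a candidate $\mu'$ and a channel with total $w>0$. Let $u$ and $u'$ be the values of $\sqrt{Q(\mu')/w}$ under $\theta$ and $\theta'$. Uniformly in $n$ and $\mu'$,

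$$u'\le(1+B_1\epsilon)u+B_1\epsilon.$$

For humans, this is the triangle inequality. For judges, it follows from Weyl's inequality, the bound $s_j(A_1A_2)\le s_j(A_1)\|A_2\|$, and

$$\|\Pi D(X'-X)\|\le\sqrt w\,\epsilon,\qquad \|\Sigma^{1/2}\Sigma'^{-1/2}\|=1+O(\epsilon).$$

Squaring and using $2u\le1+u^2$ gives $u'^2\le(1+B_2\epsilon)u^2+B_2\epsilon$.

The channel contributes $w\,g(u^2)$, where $g(v)$ is $v/2$ or $\frac12\log(1+v)$. In both cases $g$ is concave, $g(0)=0$ and $0\le g'\le1/2$. Hence

$$g(u'^2)\le(1+B_2\epsilon)g(u^2)+B_2\epsilon/2.$$

Summing the channels and taking the infimum over $\mu'$ gives $\mathcal I(n;\theta')\le(1+B_2\epsilon)\mathcal I(n;\theta)+B_3\epsilon$. The same argument applies with the tuples exchanged. Since $\mathcal I(n;\theta)\le1/T(\theta)$, the claim follows. ∎

### B.3 Passage to expected cost

Write $T=T(\theta)$ and $L=\log(1/\delta)$. Step 1 of the algorithm ensures that

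$$n(t)\ge\sum_{s<t}\omega_s,\qquad n_a(t)\ge t^{3/4},\qquad c(n(t))\le t+B_4t^{3/4}.\tag{11}$$

Call round $t$ bad if $d(\hat\theta_t,\theta)>t^{-1/4}$. By (11), only $O(t^{2N})$ count vectors are possible in round $t$. For each of them, the noise estimates have bias $O(t^{-3/4})$. Gaussian and $\chi^2$ tail bounds then give a deviation probability at most $B_5\exp(-t^{1/4}/B_5)$. Thus $\sum_t t\,\mathbb P(t\text{ is bad})<\infty$, and the last bad round has finite expectation.

Let $t_1$ be the maximum of $\lceil(2/\epsilon_0)^4\rceil$ and all bad rounds. It has finite expectation and does not depend on $\delta$.

Since $\operatorname{rank}(PXH)\le\ell$,

$$\|\tilde X-\hat X\|=s_{\ell+1}(P\hat XH)\le\|\hat X-X\|.$$

Hence $d(\tilde\theta_s,\theta)\le2s^{-1/4}$ for $s>t_1$. Two applications of Lemma 10 give

$$\mathcal I(\omega_s;\theta)\ge1/T-4Bs^{-1/4}-1/s.$$

For $t>t_1$, apply Lemma 10 again, followed by monotonicity and superadditivity of the true information:

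$$Z(t)\ge\sum_{t_1<s<t}\mathcal I(\omega_s;\theta)-Bt^{-1/4}c(n(t))\ge\frac{t-t_1}T-B_6t^{3/4}.$$

This step does not require the allocations $\omega_s$ to converge.

By (11), $1-\rho(n(t))=O(t^{-3/4})$ and $\beta(n(t),\delta)=L+O(\log(t+1))$. The stopping condition therefore holds whenever

$$t-B_7t^{3/4}\ge TL+t_1.$$

So the algorithm stops by round $TL+t_1+B_8\big(1+(TL+t_1)^{3/4}\big)$, which is almost surely finite. Insert this bound in (11) and take expectations. Together with Appendix B.1, this proves Theorem 6. ∎

## C Cost Comparisons and Allocation Design Details

### C.1 Preliminary facts

Consider a diverse instance with known noise. By (5), a design is feasible for $T^\circ$ exactly when

$$q_{1/V(z)}(n;x,y)\ge1\quad\text{for all admissible }(x,y).\tag{12}$$

Since $V\ge1/\tau$, we have $T^*(\tau)\le T^\circ\le T_h$. These inequalities also hold on nondiverse instances, where $T^\circ=T_h$.

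By (9), $\sqrt{V(z)}$ is the length of $(1,z)$ in a norm on $\mathbb R^{1+\ell}$ that gives $(0,z)$ the length $\|z\|_*$. The triangle inequality yields

$$\big|\sqrt{V(z)}-\sqrt{V(z')}\big|\le\|z-z'\|_*\le\sqrt{V(z)}+\sqrt{V(z')},\tag{13}$$

$$2\sqrt{V(0)}\le3\sqrt{V(z)}+\sqrt{V(3z)}.\tag{14}$$

**Replacing judges by humans.** Suppose $q_\lambda(n;x,0)\ge1$ whenever $\mu+x\in\mathrm{Alt}(\mu)$. Then the human design $n_{h_i}+\lambda\sigma_h^2n_{J_i}$ is feasible for $T_h$, so

$$T_h\le\max\{1,\lambda/\lambda_c\}\,c(n).\tag{15}$$

In particular, $T^*(\lambda)=T_h$ for $\lambda\le\lambda_c$.

**A calibration design.** Fix $\lambda>0$ and let $\pi$ attain the maximum in (6). Put $m=\sqrt{c_J}+\sigma_h\sqrt{\lambda c_h}$. Distribute both channels according to $\pi$, with totals

$$w_J=\frac{2m}{\gamma\sqrt{c_J}},\qquad w_h=\frac{2m\sigma_h\sqrt\lambda}{\gamma\sqrt{c_h}}.$$

Their ratio is the split of [17, Corollary 9] at information $\lambda$. This design $n^{\rm cal}$ costs $R(\lambda)=2m^2/\gamma$ and satisfies $\lambda\sigma_h^2/w_h+1/w_J=\gamma/2$. Minimizing over each $x_i$ gives, for all $(x,y)$,

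$$q_\lambda(n^{\rm cal};x,y)\ge\frac{\lambda\sum_i\pi_i(Fy)_i^2}{2(\lambda\sigma_h^2/w_h+1/w_J)}\ge\lambda\|z\|_*^2.\tag{16}$$

### C.2 The square-root comparison

Let $0<\lambda\le\tau_0$ and $u=\sqrt\lambda\,\|z\|_*$. Take $\alpha,\alpha'>1$ with $1/\alpha+1/\alpha'=1$.

By (13), $V(z)\le(1+u)^2/\lambda$, so $q_{1/V(z)}\ge q_\lambda/(1+u)^2$. Let $n^*$ be optimal for $T^*(\lambda)$. For admissible $(x,y)$, (16) and Cauchy–Schwarz give

$$q_\lambda(\alpha n^*+\alpha'n^{\rm cal};x,y)\ge\alpha+\alpha'u^2\ge(1+u)^2.$$

The combined design therefore satisfies (12). Minimizing its cost over $\alpha$ yields

$$\sqrt{T^\circ}\le\sqrt{T^*(\lambda)}+\sqrt{R(\lambda)}.\tag{17}$$

For the converse take $\lambda=\tau_0$. Now (13) gives $V(z)\ge(1-u)_+^2/\tau_0$, so $q_{\tau_0}\ge(1-u)_+^2\,q_{1/V(z)}$. If $n^\circ$ is optimal for $T^\circ$, then

$$q_{\tau_0}(\alpha n^\circ+\alpha'n^{\rm cal};x,y)\ge\alpha(1-u)_+^2+\alpha'u^2\ge\big((1-u)_++u\big)^2\ge1.$$

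Hence $\sqrt{T^*(\tau_0)}\le\sqrt{T^\circ}+\sqrt{R(\tau_0)}$. With (17), this proves the inequality in Theorem 7(b). ∎

### C.3 The universal factor and the thresholds

**Upper bound in (a).** If $\lambda\le\lambda_c$, then $T^\circ\le T_h=T^*(\lambda)$. If $\lambda_c<\lambda\le\tau_0$, then $R(\lambda)\le4\eta\lambda$, and (17) gives $T^\circ\le9\max\{T^*(\lambda),\eta\lambda\}$.

**Lower bound in (a).** Let $n$ be optimal for $T^\circ$, and put $\lambda_1=9T^\circ/\eta$. We show that $q_\lambda(n;x,y)\ge1/9$ for every admissible $(x,y)$, both at $\lambda=\tau_0$ and at $\lambda=\lambda_1$. The choice $\lambda=\min(\tau_0,\lambda_1)$ then has $T^*(\lambda)\le9T^\circ$ and $\eta\lambda\le9T^\circ$, as required.

*Level $\tau_0$.* If $V(z)\ge V(0)/9$, then (12) gives $1\le9q_{\tau_0}(n;x,y)$. Otherwise (14) gives $V(3z)\ge V(0)$. The point $(3x,3y)$ is also admissible, so

$$1\le q_{1/V(3z)}(n;3x,3y)\le9q_{\tau_0}(n;x,y).$$

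*Level $\lambda_1$.* Apply the definition of $\gamma$ to the human proportions of $n$. It gives $y^\circ=(a^\circ,z^\circ)$ with

$$\|z^\circ\|_*^2=4/\lambda_1,\qquad \sum_i n_{h_i}(Fy^\circ)_i^2\le4\gamma w_h/\lambda_1.$$

If $w_h=0$, any $y^\circ$ with this normalization works. The judge term vanishes at $(Fy^\circ,y^\circ)$, and therefore

$$q_{\lambda_1}(n;Fy^\circ,y^\circ)\le\frac{2\gamma w_h}{\sigma_h^2\lambda_1}=\frac{4c_hw_h}{\eta\lambda_1}\le\frac49.$$

Given an admissible $(x,y)$, take a boundary pair with $(\mu+x)_p\le(\mu+x)_q$. Choose the sign of $y^\circ$ so that $(Fy^\circ)_p\le(Fy^\circ)_q$. Then $(x+Fy^\circ,y+y^\circ)$ is also admissible.

By (13), one of $V(z)$ and $V(z+z^\circ)$ is at least $1/\lambda_1$. So (12) gives $q_{\lambda_1}\ge1$ at one of the two points. Since $\sqrt{q_{\lambda_1}}$ is a seminorm in $(x,y)$, either case gives

$$\sqrt{q_{\lambda_1}(n;x,y)}\ge1-\tfrac23=\tfrac13.$$

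**Part (c).** Setting $y=0$ in (12) and applying (15) gives $T^\circ=T_h$ when $\tau_0\le\lambda_c$.

For the other threshold, take any design with $w_J>0$. Let $y$ attain the inner minimum in (6) for its judge proportions. Substituting $sy$ in (5) and letting $s\to\infty$ shows that $Q_J(\mu')\le\gamma w_J$ for every $\mu'$. This bound also holds when $w_J=0$. With known noise, it follows that

$$\mathcal I(n;\theta)\le\frac{c_hw_h}{T_h}+\frac{\gamma w_J}2.$$

If $\gamma\le2c_J/T_h$, the right side is at most $c(n)/T_h$. Hence $T^\circ=T_h$. ∎

### C.4 Sharpness

In Example 3,

$$\tau=2,\qquad V(z)=\frac12+\frac{(z-1)^2}{2\epsilon^2},\qquad \gamma=2\epsilon^2,\qquad \tau_0=\frac{2\epsilon^2}{1+\epsilon^2}.$$

We have $T_h=8c_h/\Delta^2$ and $T^*(\lambda)=8\min\{c_h,c_J/\lambda\}/\Delta^2$. The upper bound on $T^*(\lambda)$ splits one channel equally between the arms, and the lower bound is (15).

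If $\tau_0\le c_J/c_h\le1$, Theorem 7(c) gives $T^\circ/T^*(\tau)=2c_h/c_J=\tau/\lambda_c$. This proves the claim in Example 3 and the attainment claim in Corollary 9.

Now suppose $\varrho=\tau_0/\lambda_c>1$, and fix $0<b<\sqrt\varrho-1$. Take $z=-b\Delta/2$ and $x=(z-\Delta/2,\,z+\Delta/2)$, which is admissible. By (12), every feasible design satisfies

$$1\le\frac{\Delta^2}8\Big[(1+b)^2w_h+\frac{w_J}{V(z)}\Big].$$

For small $\Delta$ we have $c_JV(z)<c_h/(1+b)^2$, so $T^\circ\ge8c_JV(z)/\Delta^2$. Also $T^*(\tau_0)=8c_JV(0)/\Delta^2$, and the derivative of $\sqrt V$ at zero is $-1/\sqrt{\gamma(1+\epsilon^2)}$. Let $\Delta\to0$ and then $b\uparrow\sqrt\varrho-1$. Since $\sqrt{R(\tau_0)}=\sqrt{2c_J/\gamma}\,(1+\sqrt\varrho)$, we obtain

$$\liminf_{\Delta\to0}\frac{\sqrt{T^\circ}-\sqrt{T^*(\tau_0)}}{\sqrt{R(\tau_0)}}\ge\frac{\sqrt\varrho-1}{(\sqrt\varrho+1)\sqrt{1+\epsilon^2}}.$$

Taking $\epsilon$ small and then $c_h/c_J$ large makes the right side arbitrarily close to one. This completes Theorem 7(b). ∎

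### C.5 Unknown noise and strict separation

**Proof of Theorem 8.** The inequality $f_j(w,Q)\le Q/2$ gives $T(\theta)\ge T^\circ$.

Take a design optimal for $T^\circ$, and multiply each channel of total $w>0$ by $(w+1)/w$. This adds at most $c_J+c_h$ to the cost. Fix $\mu'\in\mathrm{Alt}(\mu)$, and let $v=Q(\mu')/2$ be the original known-noise contribution of one channel. Using $\log(1+u)\ge2u/(2+u)$, its new contribution is at least

$$\frac{w+1}2\log\Big(1+\frac{2v}w\Big)\ge\frac{(w+1)v}{w+v}\ge\min\{v,1\}.$$

The original contributions sum to at least one, so the new ones do as well. ∎

**Proof of Corollary 9.** The ratio bounds follow from $T^*(\tau)\le T^\circ\le T_h$ and (15). Attainment was shown in Appendix C.4.

For strictness, let $\Sigma$ be unknown and suppose that $T(\theta)=T^*(\tau)<T_h$. Take $n$ optimal for $T(\theta)$. Then $w_J>0$, because a feasible human-only design costs at least $T_h$.

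For each boundary pair, let $m_{pq}$ be the minimum of $q_\tau(n;x,y)$ subject to $(\mu+x)_p\le(\mu+x)_q$. It is attained, since the objective is a nonnegative quadratic on a half-space. Theorem 5 gives, for all $y$,

$$Q_J(\mu+x)\le\tau\sum_i n_{J_i}\big(x_i-(Fy)_i\big)^2.$$

Hence $m_{pq}\ge\mathcal I(n;\theta)\ge1$.

If $m_{pq}=1$, the judge term of $q_\tau$ vanishes at the minimizer. Otherwise the strict inequality $\log(1+u)<u$ would give $\mathcal I(n;\theta)<1$. The gradient of the judge term then vanishes there too. By convexity, the same point remains a minimizer, with value one, when all judge weights are multiplied by $1-s$ for $s\in(0,1)$.

If $m_{pq}>1$, the value after this change is at least $(1-s)m_{pq}$, which is at least one for small $s$. The modified design is thus feasible for $T^*(\tau)$ and strictly cheaper than $n$. This contradicts $c(n)=T^*(\tau)$. ∎
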